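\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\Box$\medskip}
\newcommand{\name}[1]{\textbf{(#1)}}
\newcommand{\act}[1]{\mathsf{#1}}
\newcommand{\Abs}{\mathcal{A}}

\title{Partitioned Model Checking of Fixed $\mu$-Calculus Properties\\
with Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transition system that does not fit in memory can be split into parts that are examined one at a time. We ask how many bits the parts must exchange in order to reach an exact verdict. The property and the number of parts are fixed, computation inside a part is free, and $b$ is the number of states through which the parts are entered. For the modal $\mu$-calculus, standard techniques give about $b^2$ bits.

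We prove that every formula of alternation depth $d$ can be checked deterministically with $O(b^{2-1/d}\log^d b)$ bits, whatever the size of the parts. At depth two the exponent $3/2$ is optimal. One fixed formula needs $\Omega(b^{3/2}/\log b)$ bits, even with two parts and randomization. So does fair simulation by one fixed system with six states and a single fair transition. In contrast, every PLTL property can be checked under $k$ strong fairness assumptions with $O(kb\log(kb))$ bits.

\medskip\noindent\textbf{keywords.} Partitioned model checking, fairness assumptions, $\mu$-calculus, fair simulation, parity games, communication complexity.
\end{abstract}

\section{Motivations}

Chouali, Julliand, Masson and Bellegarde~\cite{CJMB}, following~\cite{MMJ}, address state explosion by cutting the reachability graph into parts. They form one part for each state of an abstract specification, and keep one part at a time in main memory. Each part returns one bit, and the property is accepted when all the parts accept it.

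This method is meant for a restricted class of PLTL properties, and a negative answer is inconclusive. It does not cover fair simulation, with which these authors compare their fair refinement. Nor does it cover the $\mu$-calculus, which they propose for more general fairness assumptions. To obtain exact verdicts for such properties, the parts have to tell each other more than one bit. This paper studies how much more.

\subsection{Our Propositions}

We let the parts write on a common record, and we measure its length. The parameter is the number $b$ of \emph{interface states}, which are the initial states of the parts in the sense of~\cite{CJMB}. The property and the number of parts are fixed. The parts may be arbitrarily large and may be loaded any number of times. Local computation is not counted.

Our main result is that every $\mu$-calculus formula can be checked with a record whose length is polynomially smaller than $b^2$. For alternation depth $d$, the length is $O(b^{2-1/d}\log^d b)$ (Corollary~\ref{cor:mu}). This follows from the same bound for parity games with $d$ priorities (Theorem~\ref{th:upper}). The saving comes from letting a part report a small winning strategy that it has checked only on its own positions. Such a report may be wrong globally, but it still refutes a constant fraction of the candidate strategies of the opponent.

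We then show that the exponent is exactly $3/2$ at depth two, the depth at which ``infinitely often'' becomes expressible (Theorem~\ref{th:lower}). Linear-time properties are polynomially cheaper, even under strong fairness (Theorem~\ref{th:pltl}). The table collects the bounds. The upper bounds are deterministic. The lower bounds hold for one fixed property and two parts, even with randomization.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Property & Upper bound & Lower bound\\
\hline\hline
PLTL, fixed number of fairness assumptions & $O(b\log b)$ & $\Omega(b)$\\
$\mu$-calculus, depth $1$ & $O(b\log b)$ & $\Omega(b)$\\
$\mu$-calculus, depth $2$ & $O(b^{3/2}\log^2 b)$ & $\Omega(b^{3/2}/\log b)$\\
$\mu$-calculus, depth $d\ge3$ & $O(b^{2-1/d}\log^d b)$ & $\Omega(b^{3/2}/\log b)$\\
\hline
\end{tabular}
\end{center}

We do not determine the exponent for $d\ge 3$. Our method for the $\mu$-calculus also makes no attempt to save local time or space.

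\subsection{Related Works}

Distributed algorithms for the $\mu$-calculus~\cite{GHS,BLW} divide a fixpoint computation or a game among several machines. Our measure of cost is that of communication complexity~\cite{KN}. In this model a near-quadratic bound follows from known ideas. Progress measures~\cite{Jur}, restricted to the interface, certify either verdict with $O(db\log b)$ bits. The theorem of Aho, Ullman and Yannakakis~\cite{AUY,Yan} then gives a deterministic protocol whose cost is the square of this. We know of no published subquadratic bound for any $d\ge2$.

Parys~\cite{Par} proved that two nested fixpoints of a monotone function on $b$ bits require $\Omega(b^2/\log b)$ evaluations when the function is a black box. Our protocol writes fewer bits than this, because a part can inspect its own structure. Kozachinskiy and Vyalyi~\cite{KV} apply communication complexity to a different question on parity games, the size of separating automata.

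Our upper bound builds on four earlier ideas:
\begin{itemize}
\item the elimination of candidate certificates of~\cite{AUY,Yan};
\item the removal of small winning regions before a recursive call~\cite{JPZ,Sch};
\item the recursion with size budgets of~\cite{LPSW};
\item the reuse of approximations, indexed by the counters of one player, of~\cite{LBCJM}.
\end{itemize}
To combine them, we show that one stock of candidate certificates can serve many recursive calls, and that its size does not grow when positions are removed.

Our lower bound uses the lifting theorem of G\"o\"os, Pitassi and Watson~\cite{GPW17}. The function that we lift is inspired by pointer functions~\cite{GPW15} and cheat sheets~\cite{ABK}. The main step is to evaluate many instances of it on the same interface states.

\medskip\noindent\textsl{Paper Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:pltl} treats PLTL under fairness assumptions. Section~\ref{sec:upper} proves the upper bound for the $\mu$-calculus, and Section~\ref{sec:lower} proves its optimality at depth two. Section~\ref{sec:concl} lists what remains open.

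\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

\subsection{Fair Transition Systems and Their Parts}

\begin{definition}\name{Fair transition system}
A transition system has a finite set $S$ of labelled states, an initial state, and a total relation of transitions $s\xrightarrow{a}s'$ labelled by actions. A fair transition system also has sets of transitions $F_1,\dots,F_k$. The set $F_j$ is \emph{enabled} at the sources of its transitions. An execution is \emph{fair} if it takes infinitely often a transition of every $F_j$ that it enables infinitely often.
\end{definition}

\begin{definition}\name{Parts and interface}
Let $S=S_1\uplus\dots\uplus S_r$. Part $i$ consists of the states of $S_i$, their labels, the transitions that leave them, and the membership of these transitions in the sets $F_j$. An \emph{interface} is a set $B\subseteq S$ that contains the initial state and the target of every transition between two different classes.
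\end{definition}

In a refinement, the classes can be those of the gluing function, so that $r$ is bounded by the size of the abstract system.

\begin{definition}\name{Check by parts}
All the parts know $B$, the initial state, and the class of each state of $B$. A \emph{check by parts} builds a bit string called the record. The current record determines either the verdict or the part that writes next. The bit written depends only on the record and on that part. The \emph{cost} is the greatest length of the record over all the systems with $|B|\le b$. A \emph{randomized} check may also use public random bits, and must be correct with probability at least $2/3$ on every system.
\end{definition}

This is the blackboard model of communication~\cite{KN}. Throughout, $b\ge2$, and $r\ge2$ is a constant.

\subsection{Games, Formulas and Fair Simulation}

A \emph{parity game} is played by Eve and Adam on a finite graph. At each position a designated player chooses a move. A position without moves is \emph{terminal} and is marked with its winner. Every move has a priority in an interval $C$ of integers. Even priorities are \emph{favourable} to Eve, and odd ones to Adam. An infinite play is won by the player to whom the largest priority occurring infinitely often is favourable. A B\"uchi game has $C=\{1,2\}$. Parts and interface are defined as above, with positions in place of states.

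We use two classical facts.
\begin{itemize}
\item Every position is won by one of the players, and each player has one positional strategy that wins from all of that player's winning positions~\cite{EJ}.
\item A $\mu$-calculus formula $\varphi$ holds at $s$ if and only if Eve wins its evaluation game from $(s,\varphi)$. The positions are pairs of a state and a subformula. The moves from $(s,\psi)$ depend only on the label of $s$ and the transitions leaving $s$, and they stay at $s$ or follow one of these transitions. If $\varphi$ has alternation depth at most $d$, its subformulas form a sequence of blocks such that no move leads to a later block, and $d$ consecutive priorities suffice inside each block~\cite{Wil}.
\end{itemize}
Alternation-free formulas are given depth one.

\begin{definition}\name{Fair simulation \cite{HKR}}
Starting from the initial states, Adam repeatedly takes a transition of a concrete system. Eve answers with a transition of an abstract system that has the same action. She wins if she can always answer, and if the abstract execution is fair whenever the concrete one is. The abstract system \emph{fairly simulates} the concrete one if Eve has a winning strategy.
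\end{definition}

The abstract system will be fixed, and the concrete system will be split into parts.

\section{Partitioned Model Checking of PLTL under Fairness Assumptions}\label{sec:pltl}

For linear-time properties it is enough to run the algorithm of Emerson and Lei~\cite{EL} by parts. We give the argument for comparison with the next sections.

\begin{theorem}\label{th:pltl}
Fix a PLTL property, or any $\omega$-regular property of the sequence of labels and actions. Whether it holds on all the fair executions of a system with $k\ge1$ fairness sets can be checked by parts at cost $O(kb\log(kb))$.
\end{theorem}

\begin{proof}
Take the product with a B\"uchi automaton for the negation of the property. It has $O(b)$ interface nodes. For $j\in[k]$, let $R_j$ be the set of edges whose source enables $F_j$, and $T_j$ the set of edges that take $F_j$. Let $R_0$ contain all the edges, and $T_0$ those that enter an accepting state. The property fails if and only if some reachable, nonempty, strongly connected set of edges meets $T_j$ whenever it meets $R_j$.

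Delete the unreachable edges. Then repeat the following $k+1$ times: in each strongly connected component, delete the edges of every $R_j$ such that the component has no edge of $T_j$. A set as above never loses an edge. A nontrivial component that loses no edge is such a set. A component that loses an edge gets rid of some $R_j$ for good. Hence the property fails if and only if a cycle remains at the end.

To do this by parts, join two interface nodes $u,v$ by an arc if $v$ is the next interface node on some path from $u$. The part of $u$ knows these arcs. A forward or backward depth-first search of this graph asks $O(b)$ times for an unvisited neighbour of a node. So reachability and the components of the interface nodes are found at cost $O(b\log b)$ in each round.

Each part then knows the component of each of its edges. Indeed, a component without interface nodes lies in one class. An edge belongs to the component whose set of interface nodes is $Q\neq\emptyset$ exactly when it lies on a path from $Q$ to $Q$ within its part.

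Finally, for each interface node $v$ and each $j$, each part writes $(v,j)$ the first time that it has no edge of $T_j$ in the component of $v$. Components only shrink, so this stays true. These $O(kb)$ messages tell every part which edges to delete.
\end{proof}

The theorem covers the inclusion of the fair traces of the system in those of a fixed abstract system. It also covers the clauses of fair refinement in~\cite{CJMB} that forbid divergence and preserve abstract fairness, once each state is labelled by the abstract state glued to it.

\begin{remark}
Reachability already costs $\Omega(b)$ with two parts, even with randomization. Let the first part lead from the initial state to one subset of the interface, and the second part lead from another subset to the target. This is the set disjointness problem~\cite{KN}.
\end{remark}

\section{Partitioned Model Checking of the $\mu$-Calculus}\label{sec:upper}

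We fix a parity game split into parts, with an interface $B$ of size $b$ and a set $C$ of $d$ priorities. We write $h=\max C$ and $C_c=\{e\in C: e\le c\}$.

\subsection{Strategies Seen from the Interface}

\begin{definition}\name{Outcome}
Consider a play from $v\in B$. Suppose that, after at least one move, it first returns to $B$ at $u$, and that the largest priority seen so far is $c$. Its \emph{outcome} is then $(u,c)$. A player \emph{can force} $K\subseteq B\times C$ at $v$ if this player has a strategy under which every play either has an outcome in $K$, or has no outcome and is won by this player.
\end{definition}

The part of $v$ knows which sets can be forced at $v$. A player who can force $K$ can force its supersets. Moreover,
\begin{equation}\label{eq:meet}
\text{if Eve can force $K$ and Adam can force $L$ at $v$, then $K\cap L\neq\emptyset$.}
\end{equation}
Indeed, the play that follows both strategies cannot be won by both players, so it has an outcome.

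\begin{definition}\name{Scheme}
A \emph{scheme} $x$ of level $c$ for a player $P$ has a domain $D\subseteq B$, and a total preorder $\preceq_e$ on $D$ for each $e\in C_c$ that is unfavourable to $P$. For $v\in D$, the set $K^x_v$ consists of the pairs $(u,c')\in D\times C_c$ such that
\begin{itemize}
\item $u\preceq_e v$ for every unfavourable $e$ with $c'\le e\le c$, and
\item $u\prec_{c'}v$ if $c'$ is unfavourable.
\end{itemize}
The scheme is \emph{valid at $v$ given $H\subseteq B\times C$} if $P$ can force $K^x_v\cup H$ at $v$. It is \emph{valid given $H$} if this holds for all $v\in D$.
\end{definition}

A scheme with a nonempty domain $D$ is written with $O(d|D|\log b)$ bits.

\begin{lemma}\label{lem:exists}
The interface positions won by $P$ form the domain of a scheme of level $h$ for $P$ that is valid given $\emptyset$. If $\min C$ is unfavourable to $P$, its preorder can be taken to be a linear order.
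\end{lemma}

\begin{proof}
Let $D$ be this set, and fix a positional winning strategy of $P$. For $v\in D$, draw an arc of priority $c$ from $v$ to $u$ for each outcome $(u,c)$ that the strategy allows. All the arcs stay in $D$. The largest priority of any cycle is favourable to $P$, since repeating the cycle gives a play that follows the strategy.

For an unfavourable $e$, consider the arcs of priority at most $e$. Order their strongly connected components linearly, so that no arc goes upward. This defines $\preceq_e$. An arc of priority $e$ lies on no cycle of this graph, so it goes strictly downward. Thus $K^x_v$ contains every outcome allowed at $v$. The preorder of $\min C$ is only used in strict comparisons, so breaking its ties preserves validity.
\end{proof}

\begin{lemma}\label{lem:conflict}
Let $x$ and $y$ be schemes of the same level for the two different players. If their domains meet, then $K^x_v\cap K^y_v=\emptyset$ for some $v$ in both domains.
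\end{lemma}

\begin{proof}
Otherwise there is an infinite sequence with $(v_{i+1},c_i)\in K^x_{v_i}\cap K^y_{v_i}$ for all $i$. Its largest recurring priority $e$ is unfavourable to one of the players. For the preorder $\preceq_e$ of this player, the sequence $(v_i)$ is eventually non-increasing and decreases infinitely often. This is impossible in a finite set.
\end{proof}

\subsection{Stores of Facts}

Fix a player $P$ and a level $c$. In this subsection all the schemes are for $P$ and of level $c$.

\begin{definition}\name{Fact and store}
A \emph{fact} is a pair $(v,L)$ with $v\in B$ and $L\subseteq B\times C$. A scheme $x$ \emph{respects} it if $v$ is outside the domain of $x$ or $K^x_v\cap L\ne\emptyset$. A \emph{store} $\Gamma$ is a set of facts. We write $W(\Gamma)$ for the union of the domains of the schemes that respect all its facts. The \emph{candidates} of $\Gamma$ are those of these schemes whose domain is exactly $W(\Gamma)$. Their number is $N(\Gamma)$.
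\end{definition}

Adding the fact $(v,\emptyset)$ removes $v$ from $W(\Gamma)$. When $W(\Gamma)$ shrinks, all the candidates are replaced by new ones. The next lemma shows that no progress is lost.

\begin{lemma}\label{lem:store}
We have $1\le N(\Gamma)\le b^{db}$. If $\Gamma\subseteq\Gamma'$, then $W(\Gamma')\subseteq W(\Gamma)$ and $N(\Gamma')\le N(\Gamma)$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ have domains $D$ and $D'$. Define a scheme $x\cdot x'$ on $D\cup D'$ as follows. Each of its preorders agrees with $x$ on $D$, agrees with $x'$ on $D'\setminus D$, and puts $D$ strictly below $D'\setminus D$. Then $K^{x\cdot x'}_v$ contains $K^x_v$ for $v\in D$, and contains $K^{x'}_v$ for $v\in D'\setminus D$. So $x\cdot x'$ respects $\Gamma$ if both $x$ and $x'$ do.

The empty scheme respects every store. By combining all the schemes that respect $\Gamma$, we obtain a candidate $x_0$. There are at most $b^b$ total preorders on $W(\Gamma)$, which gives the upper bound on $N(\Gamma)$.

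The inclusion $W(\Gamma')\subseteq W(\Gamma)$ is immediate. The map $x\mapsto x\cdot x_0$ sends the candidates of $\Gamma'$ to candidates of $\Gamma$. It is injective, because restriction to $W(\Gamma')$ recovers $x$.
\end{proof}

\subsection{Budgets and Indices}

The \emph{depth} of a priority $c$ is $i=h-c+1$, and its \emph{threshold} is $\theta_c=b^{1-i/d}$. The lowest priority has threshold $1$. For $c>\min C$ and a power of two $q$, define a sequence of integers by
\[
\sigma_c(q)=\begin{cases}
\text{the empty sequence}&\text{if } q\le\theta_c,\\
\sigma_c(q/2),\ q,\ \sigma_c(q/2)&\text{otherwise.}
\end{cases}
\]
For $c=\min C$ the sequence is empty. The entries of $\sigma_c(q)$ are powers of two greater than $\theta_c$, and their sum is at most $q\log q$.

\begin{lemma}\label{lem:ruler}
Let $c>\min C$, and consider a list of integers greater than $\theta_c$ whose sum is at most $q$. They can be assigned, in order, to distinct entries of $\sigma_c(q)$ that are at least as large.
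\end{lemma}

\begin{proof}
If the list is nonempty, then $q>\theta_c$. Take the first item at which the running sum exceeds $q/2$, or the last item if there is none. Assign it to the middle entry $q$. The items on each side of it have sum at most $q/2$, so induction applies.
\end{proof}

\begin{definition}\name{Index}
At level $h$, each player has one \emph{index}, the empty word. Its \emph{budget} is the power of two $\hat b$ with $b\le\hat b<2b$. Let $I$ be an index of $P$ at a level $c>\min C$, with budget $q$.
\begin{itemize}
\item If $c$ is favourable to $P$, then $I$ is also an index of $P$ at level $c-1$, with the same budget.
\item Otherwise each position $j$ in $\sigma_c(q)$ gives an index $Ij$ of $P$ at level $c-1$. Its budget is the $j$-th entry.
\end{itemize}
\end{definition}

\subsection{The Procedure}

We keep a store $\Gamma_{c,I}$ for each priority $c$ and each index $I$, at level $c$, of the player to whom $c$ is favourable. It concerns the schemes of level $c$ for this player. The stores are initially empty and are never reset.

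A call of the procedure \textsc{Split} receives a level $c$, a set $U\subseteq B$ of undecided positions, and, for each player, an index of level $c$ and a set of outcomes granted to that player. Let $P$ be the player to whom $c$ is favourable, and $O$ the opponent. We write $I_P,I_O$ for the indices and $H_P,H_O$ for the granted sets. They always satisfy
\[
B\times C=H_P\uplus H_O\uplus(U\times C_c).
\]
The initial call has $c=h$, $U=B$, empty indices and empty granted sets.

Inside a call we use the abbreviations
\[
\Gamma=\Gamma_{c,I_P},\qquad W=U\cap W(\Gamma),\qquad
H'_P=H_P\cup(W\times\{c\}),\qquad H'_O=H_O\cup((U\setminus W)\times C_c).
\]
They always refer to the current content of the store. In particular $W$ only shrinks during the call.

\medskip\noindent\textsc{Sweep}. As long as it is possible, some part writes a scheme $y$ of level $c$ for $O$ with the following properties. Here $v$ ranges over the positions of the domain of $y$ that belong to this part.
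\begin{enumerate}
\item The domain of $y$ is a nonempty subset of $W$ of size at most $\theta_c$.
\item The scheme $y$ is valid at each such $v$ given $H'_O$.
\item At least $N(\Gamma)/r$ candidates of $\Gamma$ fail to respect at least one of the facts $(v,K^y_v)$.
\end{enumerate}
These facts are then added to $\Gamma$.

\medskip\noindent\textsc{Split}. Let $q$ be the budget of $I_O$.
\begin{enumerate}
\item Run \textsc{Sweep}.
\item For each position $j$ of $\sigma_c(q)$, in order:
\begin{enumerate}
\item call \textsc{Split} at level $c-1$ on $W$, with the indices $I_P,I_Oj$ and the granted sets $H'_P,H'_O$;
\item add $(v,\emptyset)$ to $\Gamma$ for each $v$ that this call awards to $O$;
\item run \textsc{Sweep}.
\end{enumerate}
\item Award $W$ to $P$ and $U\setminus W$ to $O$.
\end{enumerate}

Only \textsc{Sweep} writes on the record. Finding a part that has a scheme to write, or learning that there is none, takes $r$ bits. Everything else is determined by the record.

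\subsection{Correctness and Cost}

\begin{lemma}\label{lem:correct}
The initial call awards each interface position to its winner.
\end{lemma}

\begin{proof}
\emph{Reference schemes.} To each level $c$ and each index $I$ of a player at this level, we attach a pair $(x,G)$. Here $x$ is a scheme of level $c$ for this player, it is valid given $G$, and the size of its domain $D$ is at most the budget of $I$. These pairs are chosen once, and serve only in the proof. At level $h$ we take the scheme of Lemma~\ref{lem:exists} and $G=\emptyset$. We pass from level $c$ to level $c-1$ as follows.

If $c$ is favourable to the player, we keep the domain and the preorders, and replace $G$ by $G\cup(D\times\{c\})$. The sets $K^x_v\cup G$ are unchanged.

If $c$ is unfavourable, let $D_1,D_2,\dots$ be the classes of $\preceq_c$ in increasing order. We write $D_{<i}$ and $D_{\le i}$ for the corresponding unions. Call a class \emph{large} if it has more than $\theta_c$ elements. Lemma~\ref{lem:ruler} assigns the large classes, in order, to positions of $\sig_c(q)$, where $q$ is the budget of $I$. If $D_i$ is assigned to $j$, we attach to $Ij$ the restriction to $D_i$ of the preorders $\preceq_e$ with $e<c$, together with the set $G\cup(D_{<i}\times C_c)$. This scheme is valid given this set: for $v\in D_i$, a pair $(u,c')\in K^x_v$ has either $u\in D_{<i}$, or $u\in D_i$ and $c'<c$. The other indices $Ij$ receive the empty scheme and $G=\emptyset$.

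If $\min C$ is unfavourable, its classes are singletons, so none of them is large.

\emph{Invariants.} We prove three statements by induction along the execution.
\begin{itemize}
\item[(a)] At the start of a call, let $(x,G)$ be attached to the index of either player, and let $D$ be its domain. Then $G\cup((D\setminus U)\times C_c)$ is granted to this player.
\item[(b)] Every store is respected by the scheme attached to its level and index.
\item[(c)] With the notation of (a), the call awards $D\cap U$ to this player.
\end{itemize}
The initial call satisfies (a), and (c) for this call is the lemma. Consider a call that satisfies (a).

\emph{The player $P$.} Let $(x,G)$, with domain $D$, be attached to $I_P$. By (b) we have $D\cap U\subseteq W$ at all times. This gives (c) for $P$. Together with (a), it gives
\begin{equation}\label{eq:P}
G\subseteq H_P\qquad\text{and}\qquad(D\setminus W)\times C_c\subseteq H_P .
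\end{equation}

Suppose that \textsc{Sweep} adds a fact $(v,K^y_v)$ with $v\in D$. By~\eqref{eq:meet}, the sets $K^x_v\cup G$ and $K^y_v\cup H'_O$ meet. The first lies in $H_P\cup(W\times C_c)$ by~\eqref{eq:P}, and the second is disjoint from $H_P$. So they meet inside $W\times C_c$, which is disjoint from both $G$ and $H'_O$. Hence $K^x_v\cap K^y_v\ne\emptyset$, and (b) is preserved.

By~\eqref{eq:P}, the set $H'_P$ contains $G$, $D\times\{c\}$ and $(D\setminus W)\times C_{c-1}$. So every recursive call satisfies (a) for $P$. We check (a) for $O$ below. By (c), the recursive call then awards no element of $D$ to $O$. Hence step 2(b) also preserves (b).

\emph{The player $O$.} Let $(z,G')$, with domain $E$, be attached to $I_O$. Let $E_1,E_2,\dots$ be its classes for $\preceq_c$. Call a class \emph{cleared} if it is disjoint from $W$. A cleared class stays cleared. By (a) and the definition of $H'_O$,
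\begin{equation}\label{eq:O}
G'\cup((E\setminus W)\times C_c)\subseteq H'_O .
\end{equation}

We claim that, at the end of a \textsc{Sweep}, the first class that is not cleared is large, if there is one. Suppose instead that this class $E_i$ has at most $\theta_c$ elements. Let $y$ be the restriction of $z$ to $E_i\cap W$. For $v$ in this set,
\[
K^z_v\subseteq K^y_v\cup((E_{\le i}\setminus W)\times C_c).
\]
By~\eqref{eq:O}, the scheme $y$ is valid given $H'_O$. Its domain is nonempty and lies in $W(\Gamma)$. By Lemma~\ref{lem:conflict}, every candidate of $\Gamma$ fails to respect some fact $(v,K^y_v)$. One of the $r$ parts therefore accounts for at least $N(\Gamma)/r$ candidates. This part could have written $y$, a contradiction.

Now assume that, just before the $j$-th recursive call, the large classes assigned to positions before $j$ are cleared. If no class is assigned to $j$, then (a) for $O$ is trivial in this call. Suppose that $E_i$ is assigned to $j$. A \textsc{Sweep} has just ended, so the claim shows that all the classes before $E_i$ are cleared. By~\eqref{eq:O}, the set $H'_O$ contains $G'$, $E_{<i}\times C_c$ and $(E_i\setminus W)\times C_{c-1}$. This is (a) for $O$ in the recursive call. By (c), that call awards $E_i\cap W$ to $O$, so step 2(b) clears $E_i$.

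At the end of the last \textsc{Sweep}, all the large classes are thus cleared. By the claim, so are all the others. This is (c) for $O$.
\end{proof}

\begin{theorem}\label{th:upper}
Fix $r$ and $d$. In a parity game with $d$ priorities and $r$ parts, the winners at all the interface positions can be found by a deterministic check of cost $O(b^{2-1/d}\log^d b)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:correct}, it remains to bound the length of the record.

Let $n_i$ be the number of stores at depth $i$. We have $n_1=1$. For $i\ge2$, the index of such a store has $\lfloor i/2\rfloor$ letters. Adding a letter multiplies the sum of all the budgets by at most $\log\hat b$. The last letter was added at depth $i-1$, so each budget exceeds $b^{1-(i-1)/d}$. Therefore
\[
n_i=O\bigl(b^{(i-1)/d}\log^{\lfloor i/2\rfloor}b\bigr).
\]

Consider the schemes written for one store $\Gamma$ during the whole execution. At most $b$ of them make $W(\Gamma)$ shrink. Each of the others multiplies $N(\Gamma)$ by at most $1-1/r$. By Lemma~\ref{lem:store}, there are at most $rdb\ln b$ of these.

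At depth $i<d$, a scheme takes $O(b^{1-i/d}\log b)$ bits. The total for this depth is
\[
n_i\cdot O(b\log b)\cdot O(b^{1-i/d}\log b)=O\bigl(b^{2-1/d}\log^{\lfloor i/2\rfloor+2}b\bigr).
\]
At depth $d$ the candidates carry no preorder, so $N(\Gamma)=1$ and every scheme written makes $W(\Gamma)$ shrink. The total for this depth is
\[
n_d\cdot O(b\log b)=O\bigl(b^{2-1/d}\log^{\lfloor d/2\rfloor+1}b\bigr).
\]
In both cases the exponent of the logarithm is at most $d$.

Finally, each \textsc{Sweep} ends with $r$ bits, and there are at most twice as many sweeps as calls. A call is determined by its level and its two indices. So at depth $i\ge2$ there are at most $n_in_{i-1}=O(b^{2-3/d}\log^{d-1}b)$ calls.
\end{proof}

\begin{corollary}\label{cor:mu}
Fix the number of parts.
\begin{enumerate}
\item Every fixed $\mu$-calculus formula of alternation depth $d$ can be checked by parts at cost $O(b^{2-1/d}\log^d b)$.
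\item Fix an abstract fair transition system and the number of fairness sets of the concrete system. Then fair simulation can be checked by parts at cost $O(b^{2-\varepsilon})$, for some $\varepsilon>0$ that depends on these data.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Put the position $(s,\psi)$ of the evaluation game in the part of $s$. The interface of the game has size $O(b)$. We solve the blocks in order. Once some blocks are solved on the interface, each part finds the winner at all its positions in these blocks, by treating the interface positions as terminal. The next block is then a parity game with $d$ priorities whose terminal positions have known winners, and Theorem~\ref{th:upper} applies.

(2) The winning condition is a fixed $\omega$-regular condition on the fairness sets that are enabled and taken. Its product with a deterministic parity automaton turns the simulation game into a parity game. This game has a fixed number of priorities and an interface of size $O(b)$.
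\end{proof}

\section{Example of a Fair Simulation with Exponent $3/2$}\label{sec:lower}

\subsection{The Abstract Specification}

A B\"uchi game can be presented as a transition system. We first arrange that every position has two successors, possibly equal, and one of three types. Eve chooses at type $\act{or}$ and Adam chooses at type $\act{and}$. At type $\act{acc}$ the two successors are equal, and Eve wins if this type occurs infinitely often. For each position $v$ we create a transition $v\to v'$ labelled by the type of $v$, and transitions labelled $0$ and $1$ from $v'$ to the two successors. Each part can do this alone, and the interface does not change. Eve wins exactly where the following formula of depth two holds:
\[
\varphi_0=\nu X.\,\mu Y.\ \langle\act{acc}\rangle\langle0\rangle X
\ \vee\ \langle\act{or}\rangle(\langle0\rangle Y\vee\langle1\rangle Y)
\ \vee\ \langle\act{and}\rangle(\langle0\rangle Y\wedge\langle1\rangle Y).
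\]

The abstract system $\Abs$ has the six states $q,q_{\act{and}},q_{\act{acc}},q_0,q_1,\top$, with $q$ initial. The state $\top$ has a loop for every action. The other transitions are, for $\beta\in\{0,1\}$,
\[
q\xrightarrow{\act{and}}q_{\act{and}}\xrightarrow{\beta}q,\qquad
q\xrightarrow{\act{acc}}q_{\act{acc}}\xrightarrow{\beta}q,\qquad
q\xrightarrow{\act{or}}q_\beta\xrightarrow{\beta}q,\qquad
q_\beta\xrightarrow{1-\beta}\top .
\]
Its only fairness set is $\{q\xrightarrow{\act{acc}}q_{\act{acc}}\}$. An execution of $\Abs$ is thus fair if and only if it reaches $\top$ or takes $\act{acc}$ infinitely often. By answering $\act{or}$ with $q_\beta$, Eve obliges Adam to take the successor $\beta$ or lose. So $\Abs$ fairly simulates the system of a game, taken without fairness sets, if and only if Eve wins this game.

\begin{theorem}\label{th:lower}
Consider systems with two parts and no fairness sets. Every randomized check by parts of $\varphi_0$, or of fair simulation by $\Abs$, has cost $\Omega(b^{3/2}/\log b)$. Both have deterministic checks of cost $O(b^{3/2}\log^2 b)$.
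\end{theorem}

The upper bounds follow from Section~\ref{sec:upper}, since this simulation game is a B\"uchi game. For the lower bound we define a hard function, and then compute it by a B\"uchi game with a small interface.

\subsection{A Hard Function}

Let $n=2^{\ell-1}$ be large. Let $m=2^\lambda$ be the power of two with $n\ell\le m<2n\ell$. There are $n$ \emph{stages}, and $m$ \emph{columns} identified with the words of $\{0,1\}^\lambda$. There are $6n$ \emph{rows} $(g,w)$, with $g\in[3]$ and $w\in\{0,1\}^\ell$. An \emph{address} is a word $\alpha=w_1w_2w_3\in\{0,1\}^{3\ell}$. It \emph{names} the three rows $(g,w_g)$.

For each stage $t$, the input contains
\begin{itemize}
\item a Boolean matrix $M_t$ indexed by rows and columns, and
\item for each address $\alpha$, a \emph{sheet}. It consists of a bit $e_t(\alpha)$ and of a pointer $P_t(\alpha,\rho)\in\{0,1\}^\lambda$ for each row $\rho$.
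\end{itemize}

\begin{definition}\name{The function $F$}
An input is \emph{legal} if there are addresses $\alpha_1,\dots,\alpha_n$, no two of which name a common row, such that the following hold for every $t$ and $\rho$. We write $p_t(\rho)=P_t(\alpha_t,\rho)$.
\begin{enumerate}
\item If $\alpha_t$ names $\rho$, then row $\rho$ of $M_t$ is zero.
\item If none of $\alpha_1,\dots,\alpha_t$ names $\rho$, then $M_t(\rho,p_t(\rho))=1$, and $p_1(\rho),\dots,p_t(\rho)$ are distinct.
\end{enumerate}
On a legal input, $F=e_1(\alpha_1)\oplus\dots\oplus e_n(\alpha_n)$.
\end{definition}

The addresses are unique, because $\alpha_t$ names exactly the zero rows of $M_t$ that were not named earlier.

\begin{lemma}\label{lem:query}
A randomized decision tree that computes $F$ on legal inputs with error at most $1/3$ makes $\Omega(n^2m)$ queries.
\end{lemma}

\begin{proof}
We give a distribution that is hard for deterministic trees. Choose $\alpha_1,\dots,\alpha_n$ uniformly among the sequences that name no row twice. For each row $\rho$, independently, choose distinct columns $p_1(\rho),\dots,p_n(\rho)$ uniformly. Let $M_t(\rho,j)=1$ exactly when $j=p_t(\rho)$ and $\alpha_t$ does not name $\rho$. The sheet of $\alpha_t$ at stage $t$ holds the pointers $p_t(\rho)$ and an independent uniform bit. All the other sheets are zero.

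Fix a deterministic tree, and let $q=\lfloor nm/100\rfloor$. Call stage $t$ \emph{early} if one of the first $q$ queries to this stage falls in the sheet of $\alpha_t$. We show that this has probability at most $1/10$.

Condition on the random choices of all the other stages. Then $\alpha_t$ is uniform in a product of three sets of size $n+1$. The columns $p_t(\rho)$ are independent of $\alpha_t$ and of each other, and each is uniform in a set of more than $m/2$ columns.

Consider a modified run, in which all the sheets of stage $t$ are zero and \emph{every} row $\rho$ of $M_t$ has its $1$ at $p_t(\rho)$. Stop it after $q$ queries to stage $t$. This run is independent of $\alpha_t$. Say that it \emph{hits} a row if it finds the $1$ of this row in $M_t$. At most $4q/m$ rows receive more than $m/4$ queries. Each of the first $m/4$ queries to a row not yet hit succeeds with conditional probability at most $4/m$. So the expected number of rows hit is at most $8q/m$.

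The true run agrees with the modified run until the latter hits a row named by $\alpha_t$ or queries the sheet of $\alpha_t$. Since $m<2n\ell\le2n^2$, we obtain
\[
\Pr[\text{$t$ is early}]\le\frac{8q}{mn}+\frac{q}{n^3}\le\frac{8}{100}+\frac{2}{100}.
\]

Suppose that the tree has depth at most $nq/2$. Then at least half of the stages receive at most $q$ queries. So if the tree reads all the bits $e_t(\alpha_t)$, at least half of the stages are early. By Markov's inequality this has probability at most $1/5$. If one of these bits is not read, the answer is correct with probability $1/2$. The success probability is therefore at most $3/5<2/3$.
\end{proof}

The number $\kappa$ of input bits is polynomial in $n$. We pad it to a power of two and set $L=256\log\kappa$. Each input bit $z_a$ is now shared between the two parts. The first part holds a word $\iota_a\in\{0,1\}^L$, the second holds a table $\tau_a:\{0,1\}^L\to\{0,1\}$, and $z_a=\tau_a(\iota_a)$.

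\begin{theorem}[{\cite[Theorem 1 and Section 2]{GPW17}}]\label{th:lift}
Let a partial Boolean function of $\kappa$ bits have randomized query complexity $Q$. When its input is shared in this way, its randomized communication complexity is $\Theta(Q\log\kappa)$. In both models the error is at most $1/3$.
\end{theorem}

Computing $F$ on shared inputs thus costs $\Omega(n^2m\log n)=\Omega(n^3\log^2n)$.

\subsection{Computing the Function by a B\"uchi Game}

We build a monotone circuit in which each gate belongs to one of the two parts and depends only on the data of this part. A gate is \emph{shared} if both parts may use it.

\begin{definition}\name{Reader}
Take a list of input bits $z_a$. For each, take a \emph{selector} $s_a$, which is a fixed monotone formula in shared gates. The \emph{reader} of this list has the following $2L+2$ shared gates, where $i\in[L]$ and $\gamma,\beta\in\{0,1\}$:
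\[
U_{i,\gamma}=\bigvee_{a:\ \iota_a[i]=\gamma}s_a,
\qquad
V_\beta=\bigvee_{a,\xi:\ \tau_a(\xi)=\beta}\Bigl(s_a\wedge\bigwedge_{i\in[L]}U_{i,\xi[i]}\Bigr).
\]
The gates $U_{i,\gamma}$ belong to the first part, and the gates $V_\beta$ to the second.
\end{definition}

A reader has two properties.
\begin{itemize}
\item[(R1)] If $s_a$ is true, then $V_{z_a}$ is true.
\item[(R2)] If all the selectors other than $s_a$ are false, then $V_{1-z_a}$ is false.
\end{itemize}
In the first case the term of $(a,\iota_a)$ is true. In the second case it is the only term that can be true.

A \emph{claim} of stage $t$ is a triple $(t,i,\beta)$ with $i\in[3\ell]$ and $\beta\in\{0,1\}$. It is \emph{correct} if the $i$-th bit of $\alpha_t$ is $\beta$. It \emph{excludes} a row if no address with $i$-th bit $\beta$ names this row. Thus $\alpha_t$ names $\rho$ if and only if no correct claim of stage $t$ excludes $\rho$. Also, every incorrect claim of stage $t$ excludes a row named by $\alpha_t$. A set of claims \emph{admits $\alpha$ at $t$} if it contains $(t,i,\alpha[i])$ for all $i$.

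The inputs of the circuit are two sets of claims $X$ and $Y$, given by one shared gate per claim for each set. The circuit computes the following.
\begin{itemize}
\item For each $t$, $\rho$ and $i\in[\lambda]$, a reader reads the $i$-th bits of the pointers $P_t(\alpha,\rho)$ for all $\alpha$. The selector for $\alpha$ is ``$X$ admits $\alpha$ at $t$''. The formula $\act{ptr}_t(\rho,j)$ says that, for every $i$, the gate $V_{j[i]}$ of the $i$-th of these readers is true.
\item The formula $\act{open}_t(\rho)$ says that, for every $t'<t$, the set $Y$ contains a claim of stage $t'$ that excludes $\rho$.
\item For each $\rho$ and $j$, a single reader reads $M_1(\rho,j),\dots,M_n(\rho,j)$. The selector for stage $t$ is $\act{open}_t(\rho)\wedge\act{ptr}_t(\rho,j)$. Its gate $V_1$ is called $\act{cell}(\rho,j)$.
\item The formula $\act{ok}_t(\rho)$ is true if $X$ admits, at some stage $t'<t$, an address that names $\rho$. It is also true if $\act{cell}(\rho,j)$ holds for at least $t$ columns $j$. It is false otherwise.
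\item The output $\Phi(X,Y)$ is a set of claims. It contains a claim of stage $t$ if and only if $\act{ok}_t(\rho)$ holds for every row $\rho$ that this claim excludes.
\end{itemize}

All the $n$ matrices use the same readers, and this keeps the interface small. The next lemma shows that they do not interfere where it matters. On a zero row of stage $t$, the greatest fixpoint confines each earlier stage to one column, and the least fixpoint keeps the later stages switched off.

\begin{lemma}\label{lem:fix}
On a legal input, $\nu X.\mu Y.\Phi(X,Y)$ is the set $X^*$ of correct claims.
\end{lemma}

\begin{proof}
\emph{The correct claims are present.} It suffices to show that $X^*\subseteq Y^*$, where $Y^*=\mu Y.\Phi(X^*,Y)$. We evaluate the circuit at $(X^*,Y^*)$. Assume that $Y^*$ contains the correct claims of the stages before $t$, and let $\rho$ be excluded by a correct claim of stage $t$. Then $\alpha_t$ does not name $\rho$.

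If an earlier address $\alpha_{t'}$ names $\rho$, then $\act{ok}_t(\rho)$ holds. Otherwise, let $t'\le t$. The formula $\act{open}_{t'}(\rho)$ holds by assumption, and $\act{ptr}_{t'}(\rho,p_{t'}(\rho))$ holds by (R1). Since $M_{t'}(\rho,p_{t'}(\rho))=1$, property (R1) gives $\act{cell}(\rho,p_{t'}(\rho))$. These $t$ columns are distinct, so $\act{ok}_t(\rho)$ holds again. Hence $Y^*$ contains the correct claims of stage $t$.

\emph{The incorrect claims are absent.} Let $X$ be the greatest fixpoint. It is the union of the sets $Y_0=\emptyset$ and $Y_{s+1}=\Phi(X,Y_s)$. Suppose that $X$ contains an incorrect claim, and let $t$ be the least stage of such a claim. Let $s$ be least such that $Y_{s+1}$ contains an incorrect claim of stage $t$. This claim excludes a row $\rho$ named by $\alpha_t$. So $\act{ok}_t(\rho)$ holds at $(X,Y_s)$. We now evaluate the circuit at this pair.

At a stage $t'<t$, the set $X$ admits no address other than $\alpha_{t'}$, which does not name $\rho$. So the first alternative of $\act{ok}_t(\rho)$ fails. Moreover, by (R2), $\act{ptr}_{t'}(\rho,j)$ is false unless $j=p_{t'}(\rho)$.

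At a stage $t'>t$, the formula $\act{open}_{t'}(\rho)$ is false. Indeed, the claims of stage $t$ in $Y_s$ are correct, so none of them excludes $\rho$.

Take a column $j$ other than $p_1(\rho),\dots,p_{t-1}(\rho)$. In the reader of $(\rho,j)$, only the selector of stage $t$ can be true, and $M_t(\rho,j)=0$. By (R2), $\act{cell}(\rho,j)$ is false. So at most $t-1$ cells of the row are true, and the second alternative of $\act{ok}_t(\rho)$ fails too. This is a contradiction.
\end{proof}

\noindent\textbf{Proof of the lower bound in Theorem~\ref{th:lower}.}
For each $t$, add a reader of the bits $e_t(\alpha)$ with the selectors ``$X$ admits $\alpha$ at $t$''. Call its gates $V^t_0$ and $V^t_1$, and add the gate
\[
\act{out}=\bigvee_{\beta_1\oplus\dots\oplus\beta_n=1}\ \bigwedge_{t\in[n]}V^t_{\beta_t}.
\]
By (R1) and (R2), its value at $X=X^*$ is $F$.

We turn the circuit into a B\"uchi game whose positions are the gates. Eve chooses an argument of a disjunction, and Adam chooses an argument of a conjunction. From the input gate of a claim in $X$ or in $Y$, the play moves to the output gate of this claim. The constants are loops. The moves from the input gates of $X$ and the loop of the constant true have priority $2$. All the other moves have priority $1$.

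By the usual fixpoint characterization of B\"uchi games, Eve wins from a gate if and only if this gate is true when both inputs equal $\nu X.\mu Y.\Phi(X,Y)$. By Lemma~\ref{lem:fix}, she wins from $\act{out}$ if and only if $F=1$.

The first part consists of the gates $U_{i,\gamma}$ of all the readers, with its own copies of the selectors and the constants. The second part has all the other gates. Each part is built from its own share of the input. As interface we take the shared gates and the initial position $\act{out}$. There are $6n^2\lambda+6nm+n=O(n^2\log n)$ readers, each with $O(\log n)$ shared gates, and there are $O(n\log n)$ input gates. So the interface has size $\Theta(n^2\log^2n)$.

Given a large $b$, choose the largest $n$ for which this size is at most $b$. Then $b=\Theta(n^2\log^2n)$. A check by parts computes $F$ on shared inputs. By Lemma~\ref{lem:query} and Theorem~\ref{th:lift}, its cost is $\Omega(n^3\log^2n)=\Omega(b^{3/2}/\log b)$.\hfill$\Box$

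\section{Conclusion and Future Works}\label{sec:concl}

With a fixed number of parts, every fixed $\mu$-calculus property can be checked exactly with a record of length $O(b^{2-\varepsilon})$, where $\varepsilon>0$ depends only on the alternation depth. At depth two, the best exponent in the worst case is $3/2$. Fairness therefore has a different price in linear time and in branching time. For the same abstract system $\Abs$, fair trace inclusion costs $O(b\log b)$, whereas fair simulation costs $b^{3/2}$ up to logarithmic factors.

Three questions remain. The first is the exponent at depth $d\ge3$, which lies between $3/2$ and $2-1/d$. The second is whether our bounds can be reached with efficient local computation, since \textsc{Sweep} searches and counts exponentially many schemes. The third is whether the exponents stay the same when the number of parts grows with $b$.

\begin{thebibliography}{99}
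\small
\bibitem{ABK} S.~Aaronson, S.~Ben-David and R.~Kothari. Separations in query complexity using cheat sheets. \emph{STOC}, 2016.
\bibitem{AUY} A.~V. Aho, J.~D. Ullman and M.~Yannakakis. On notions of information transfer in VLSI circuits. \emph{STOC}, 1983.
\bibitem{BLW} B.~Bollig, M.~Leucker and M.~Weber. Local parallel model checking for the alternation-free $\mu$-calculus. \emph{SPIN}, 2002.
\bibitem{CJMB} S.~Chouali, J.~Julliand, P.-A.~Masson and F.~Bellegarde. PLTL partitioned model checking for reactive systems under fairness assumptions. \emph{ACM Transactions on Embedded Computing Systems}, 4(2):267--301, 2005. arXiv:cs/0602040.
\bibitem{EJ} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. \emph{FOCS}, 1991.
\bibitem{EL} E.~A. Emerson and C.-L. Lei. Modalities for model checking: branching time logic strikes back. \emph{Science of Computer Programming}, 8, 1987.
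\bibitem{GPW15} M.~G\"o\"os, T.~Pitassi and T.~Watson. Deterministic communication vs.\ partition number. \emph{FOCS}, 2015.
\bibitem{GPW17} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017. arXiv:1703.07666.
\bibitem{GHS} O.~Grumberg, T.~Heyman and A.~Schuster. Distributed symbolic model checking for $\mu$-calculus. \emph{CAV}, 2001.
\bibitem{HKR} T.~A. Henzinger, O.~Kupferman and S.~K. Rajamani. Fair simulation. \emph{Information and Computation}, 173, 2002.
\bibitem{Jur} M.~Jurdzi\'nski. Small progress measures for solving parity games. \emph{STACS}, 2000.
\bibitem{JPZ} M.~Jurdzi\'nski, M.~Paterson and U.~Zwick. A deterministic subexponential algorithm for solving parity games. \emph{SIAM Journal on Computing}, 38, 2008.
\bibitem{KV} A.~Kozachinskiy and M.~Vyalyi. An application of communication complexity, Kolmogorov complexity and extremal combinatorics to parity games. arXiv:1902.07175, 2019.
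\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{LPSW} K.~Lehtinen, P.~Parys, S.~Schewe and D.~Wojtczak. A recursive approach to solving parity games in quasipolynomial time. \emph{Logical Methods in Computer Science}, 18(1), 2022.
\bibitem{LBCJM} D.~E. Long, A.~Browne, E.~M. Clarke, S.~Jha and W.~R. Marrero. An improved algorithm for the evaluation of fixpoint expressions. \emph{CAV}, 1994.
\bibitem{MMJ} P.-A.~Masson, H.~Mountassir and J.~Julliand. Modular verification for a class of PLTL properties. \emph{IFM}, LNCS 1945, 2000.
\bibitem{Par} P.~Parys. Some results on complexity of $\mu$-calculus evaluation in the black-box model. \emph{RAIRO Theoretical Informatics and Applications}, 47(1):97--109, 2013.
\bibitem{Sch} S.~Schewe. Solving parity games in big steps. \emph{Journal of Computer and System Sciences}, 84, 2017.
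\bibitem{Wil} T.~Wilke. Alternating tree automata, parity games, and modal $\mu$-calculus. \emph{Bulletin of the Belgian Mathematical Society}, 8(2), 2001.
\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 1991.
\end{thebibliography}

\end{document}
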